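# Limits of Integrating Local Classifiers by Herding on Pixel Grids, with an Application to Binary Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding combines inconsistent local classifiers by projecting their outputs onto the marginal polytope. We show that the resulting segmentation can be far from optimal. We consider two labels on a pixel grid and independent calibrated pixel classifiers. The boundary detector is certain and correct except on a random fraction $p$ of the edges, where it abstains or errs. For small $p$ and large images, an error rate of $O(p^2)$ is achievable with any informative pixel classifier. The limit of exact herding instead has a worst-case threshold at classifier strength $p^{2/3}$, up to logarithmic factors. Above it, a suitable pairwise weight gives vanishing error. Just below it, we construct one classifier for which every weight mislabels a $1/\mathrm{polylog}(1/p)$ fraction of the pixels. With periodic defects of arbitrarily low density and a sufficiently weak classifier, the error approaches $1/2$.

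## 1. Introduction

Image segmentation usually rests on two sources of evidence. An appearance model gives a noisy opinion about each pixel, and a boundary detector says which neighbors belong together. Good boundaries should compensate for poor appearance cues, because weak opinions can be pooled over a whole region. A conditional random field (CRF) does this pooling by multiplying local probabilities.

Chen, Gelfand, Fowlkes and Welling [2] proposed an alternative based on herding [12, 6]. They proved that its empirical marginals converge to the Euclidean projection of the local outputs onto the marginal polytope. As a corollary, the $L_2$ error of the marginals never increases. Their largest experimental gains came from a weak appearance model combined with a large pairwise weight, which they attributed to averaging within smooth regions.

Can their corollary be strengthened into a guarantee for the segmentation? We determine, up to logarithmic factors, how weak a classifier such a guarantee can cover when there are two labels on a grid and the boundary detector has rare defects.

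The obstruction can be described informally. Boundaries form closed contours, so no labeling explains an isolated false boundary. The projection spreads the discrepancy over the image in the pattern of an electrical current. Defects of density $p$ therefore leave a boundary probability of order $p$ on many correct edges. Neighboring pixel marginals may then differ by $p$ at no cost, whatever the pairwise weight. A classifier of strength $\gamma$ must be averaged over a window of side $\gamma^{-1/2}$, and the marginals must vary by less than $\gamma$ across this window. This suggests the condition $\gamma\gg p^{2/3}$. We prove that this exponent is the correct one in the worst case over independent calibrated classifiers.

Later analyses of herding and of the related Frank–Wolfe method [1, 13, 8] concern the speed of convergence. Our lower bounds concern the limit, so they apply to every algorithm that computes the same projection. The closest statistical work is that of Globerson et al. [7], who found the optimal error $\Theta(p^2)$ on grids with randomly flipped edge observations. Other estimators for that model are studied in [4, 14]. We know of no earlier analysis of the segmentation error of the projection.

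Our tools include Duffin's relation between least-squares edge lengths and electrical currents [3], the sum-and-difference device of two-commodity flow [11], and comparison inequalities of the kind used in graph denoising [9]. The main new step is Lemma 9. It shows that, despite the interaction of random defects, the projected boundary probabilities leave the pixel marginals free to fluctuate on a sizable part of the image.

## 2. Herding and Local Classifiers

We work on the $n\times n$ grid, with $N=n^2$ pixels and labels $s_i=\pm1$. Orient the edges and write $(\nabla u)_f=u_i-u_j$ for $f=(i,j)$. Absolute values and maxima of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.1. The Limit of Herding

A distribution over labelings has marginals
$$m_i=P(s_i=1)-\tfrac12,\qquad x_{ij}=P(s_i\ne s_j).$$
The set of all such pairs $(m,x)$ is the marginal polytope $\mathcal M$. The local classifiers supply targets $(a,b)$ in the same coordinates.

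Following Section 3 of [2], we run herding with exact maximization. The features $\mathbb I[s_i=\pm1]$ have step size $1$, and the features $\mathbb I[s_i\ne s_j]$ have step size $2\lambda$. By Proposition 1 and Corollary 2 of [2], in their weighted form, the empirical marginals converge to
$$(m,x)=\arg\min_{(u,z)\in\mathcal M}\ \|u-a\|^2+\lambda\|z-b\|^2. \tag{1}$$

Each pixel receives its most frequent label, which is eventually the sign of $m_i$ whenever $m_i\neq0$. Let $\mathrm{err}(\lambda)$ be the expected fraction of pixels mislabeled in this limit. Our bounds hold however ties $m_i=0$ are resolved.

### 2.2. Local Models with Rare Defects

Each pixel independently draws a confidence $t\in[0,\frac12]$ from a common distribution. The classifier assigns probability $\frac12+t$ to one label, and this label is correct with probability $\frac12+t$. We call such a classifier *calibrated*, since its output is the exact local posterior under a uniform prior on labelings. Its *strength* is
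$$\gamma=2\,\mathbb E t^2 .$$
This is the amount by which the probability given to the true label exceeds $\frac12$ on average.

The boundary detector reports the correct value, $0$ or $1$, outside a set $F$ of *defects*. The set $F$ is independent of the pixel classifier. All our results hold in both of the following cases.

- **Abstentions** ($\beta=\frac12$). The detector reports $\frac12$ on $F$. It is then calibrated too, and never asserts anything false.
- **Errors** ($\beta=1$). The detector reports the wrong value on $F$, as in [7].

Multiplying every label by the true label is an isometry of $\mathcal M$. The error is therefore the same for every ground truth, and we may take the truth to be $+1$ everywhere. Then
$$b=\beta\mathbf 1_F,\qquad \mathbb Ea_i=\gamma,\qquad \mathbb Ea_i^2=\gamma/2 .$$

## 3. Application: Binary Segmentation

### 3.1. Periodic Defects

A very sparse set of defects can make herding ignore an otherwise perfect boundary detector.

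**Proposition 1.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $L_\varepsilon$ with the following property. Let $L\ge L_\varepsilon$ divide $n$. There is a set $F$ with one defect in each $L\times L$ cell such that, for every $\lambda>0$ and every $a\in\{\pm\delta\}^N$ with $0<\delta\le c_\varepsilon/L^2$, herding returns the pixel classifier's own label on at least $(1-\varepsilon)N$ pixels.*

The proof is in Appendix A. For the calibrated classifier of constant confidence $\delta$, it gives $\mathrm{err}(\lambda)\ge\frac12-\delta-\varepsilon$ for every $\lambda$.

### 3.2. Random Defects

Now let each edge be a defect independently with probability $p$. Throughout, $p$ is below a small absolute constant, $n\ge1/p$, and $\ell=\log(1/p)$.

**Proposition 2.**

*(a) The calibrated classifier of constant confidence $0<\delta\le cp$ has $\mathrm{err}(\lambda)\ge c/\ell$ for every $\lambda>0$.*

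*(b) There is a calibrated classifier, depending only on $p$, with strength $\gamma\ge p^{2/3}\ell^{-16}$ and $\mathrm{err}(\lambda)\ge c\,\ell^{-20}$ for every $\lambda>0$.*

The exponent in part (b) cannot be lowered.

**Proposition 3.** *Every calibrated classifier of strength $\gamma>0$ satisfies*
$$\mathrm{err}(\sqrt\gamma/p)\le C\,p\,\ell^{3/2}\gamma^{-3/2}.$$

Both propositions are proved in Appendices B and C. Together they locate the threshold.

**Corollary 4.** *Fix $\vartheta>0$ and let $p\to0$. If $\vartheta<2/3$, every calibrated classifier of strength at least $p^\vartheta$ has error at most $p^{1-3\vartheta/2-o(1)}$ for a suitable $\lambda$. If $\vartheta>2/3$, some calibrated classifier of strength at least $p^\vartheta$ has error at least $p^{o(1)}$ for all $\lambda$.*

### 3.3. Comparison with the CRF

These errors are not forced by the data. Globerson et al. [7, Theorem 4.1] give a polynomial-time algorithm for edge errors of rate $p<1/39$. For any fixed pixel error rate below $\frac12$ and sufficiently large $n$, it mislabels an expected fraction $O(p^2)$. Replacing abstentions by coin flips extends this to $\beta=\frac12$. The exact posterior is a CRF, and thresholding its marginals does at least as well. The lower bounds of Proposition 2 hold for arbitrarily large $n$, so herding loses a factor of at least $p^{-2+o(1)}$.

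In Proposition 1 the defects are isolated. An abstention is visible, and an error is revealed by the odd parity of its two adjacent unit squares. The remaining edges determine the labeling up to a global sign. A majority vote then recovers every pixel with probability tending to one as $n\to\infty$ with $L,\delta$ fixed.

**Remark 5.** The power calibration of boundary probabilities used in [2] fixes $0$ and $1$, so it has no effect when $\beta=1$. Our results do not cover other rescalings of the detector, edge-dependent step sizes, label replicas, or early stopping. For constant confidence $\delta$, we locate the threshold only between $\delta\approx p$ and $\delta\approx p^{1/3}$. The sharp example uses two confidence levels.

## 4. Conclusion

Projection onto the marginal polytope never increases the $L_2$ error, but it can waste almost all the information in a nearly perfect boundary detector. On binary grids with random defects of rate $p$, it pools every independent calibrated classifier down to strength about $p^{2/3}$, and this exponent is optimal. Faster convergence and better tuning of $\lambda$ cannot move the threshold. An improvement has to change the targets, the objective, or the way labels are read from the samples.

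## A. Proof of Proposition 1

### A.1. Three inequalities

Let $J(z)=\|z-b\|^2$, and let $\hat x$ be its unique minimizer over all feasible edge marginals. Define
$$\mathcal P=\{u:(u,\hat x)\in\mathcal M\}.$$
A random global sign flip shows that $0\in\mathcal P$.

Optimality of $\hat x$ gives $\langle b-\hat x,x-\hat x\rangle\le0$. Hence $J(x)\ge J(\hat x)+\|x-\hat x\|^2$ and $\langle b-x,\hat x-x\rangle\ge\|x-\hat x\|^2$. Comparing objective values in (1), and using its first-order condition, we obtain
$$\|m-a\|^2+\lambda\|x-\hat x\|^2\le\|u-a\|^2+\lambda\big(J(z)-J(\hat x)\big)\quad\text{for }(u,z)\in\mathcal M, \tag{2}$$
$$\langle a-m,u-m\rangle+\lambda\|x-\hat x\|^2\le0\quad\text{for }u\in\mathcal P. \tag{3}$$
Every point of $\mathcal M$ satisfies $|\nabla m|\le x$. Thus, for any edge vector $j$,
$$2\langle j,\nabla m\rangle\le2\langle|j|,\hat x\rangle+\|j\|^2/\lambda+\lambda\|x-\hat x\|^2. \tag{4}$$

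The following lemma supplies feasible points.

**Lemma 6.** *If $|\phi|+|u|\le\frac12$, then $(u,\max(|\nabla\phi|,|\nabla u|))\in\mathcal M$.*

*Proof.* Draw a fair sign $\omega$ and an independent uniform $U\in[-\frac12,\frac12]$. Put $s_i=1$ exactly when $u_i+\omega\phi_i>U$. The pixel marginals are $u$. The edge marginals are $\frac12|\nabla u+\nabla\phi|+\frac12|\nabla u-\nabla\phi|$, which is the stated maximum. ∎

### A.2. The current around a defect

A *unit flow* for $e=(e^+,e^-)$ is an edge vector $\theta$ with $\nabla^\top\theta=\mathbf 1_{e^+}-\mathbf 1_{e^-}$. Since $s_{e^+}-s_{e^-}=\langle\theta,\nabla s\rangle$, all feasible edge marginals satisfy $z_e\le\langle|\theta|,z\rangle$.

Suppose the defects have unit flows $\theta^e$ with disjoint supports, and put $\Theta=\beta\sum_{e\in F}|\theta^e|$. Expanding the squares gives
$$J(z)=\|z-\Theta\|^2+2\beta\sum_{e\in F}\big(\langle|\theta^e|,z\rangle-z_e\big)+\beta^2\sum_{e\in F}\big(1-\|\theta^e\|^2\big). \tag{5}$$

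We use two standard facts about $\mathbb Z^2$.

- The potential kernel $A$ vanishes at $0$, equals $1$ at its neighbors, and is harmonic away from $0$. Moreover $A(z)=\frac2\pi\log|z|+\mathrm{const}+U(z)+O(|z|^{-3})$, with $U$ smooth and homogeneous of degree $-2$ [5].
- If $h$ is discrete harmonic within distance $t$ of a pixel, then at that pixel $|h|+t|\nabla h|\le C\|h\|/t$, the norm being taken over this neighborhood. This *interior estimate* follows from the mean value and difference estimates in [10, Chapter 6].

Put the origin at the midpoint of $e$, with $e^+$ on the positive first axis. The function $g(z)=\frac14\big(A(z-e^-)-A(z-e^+)\big)$ is the potential of a unit current across $e$. It satisfies
$$g(e^\pm)=\pm\tfrac14,\quad |g|\le\tfrac14,\quad \|\nabla g\|^2=\tfrac12,\quad g(z)=\frac{z_1}{2\pi|z|^2}+O(|z|^{-3}). \tag{6}$$
Distances from defects are measured from their midpoints in the maximum norm.

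**Lemma 7.** *For each $r\ge0$ there are a unit flow $\theta^e$ and a function $g^e$, both supported on $e$ and within distance $r/3$ of it, such that $|g^e|\le|g|$, $|\theta^e|+|\nabla g^e|\le C(1+|z|)^{-2}$, and*
$$\|\theta^e\|^2\le\tfrac12+\frac C{(1+r)^2},\qquad \big\||\nabla g^e|-\mathbf 1_e\big\|^2\le\tfrac12+\frac C{(1+r)^2}.$$
*If $r$ exceeds an absolute constant, then $\theta^e=\nabla g$ within distance $r/10$.*

*Proof.* For bounded $r$ take $\theta^e=\mathbf 1_e$ and $g^e=0$. Otherwise let $\chi\in[0,1]$ be a cutoff equal to $1$ within distance $r/8$ and $0$ beyond $r/4$, with slope at most $8/r$.

Let $g^*$ be the rotated copy of $g$ on the faces of the grid, and let $\nabla^*$ take differences across edges. Then $\mathbf 1_e-\nabla g=\nabla^*g^*$, because the difference of the two sides has zero divergence, has zero curl, and decays at infinity. Set
$$g^e=\chi g,\qquad\theta^e=\mathbf 1_e-\nabla^*(\chi g^*).$$
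By (6), both $\theta^e$ and $\nabla g^e$ obey the pointwise bound and lie within squared distance $C/r^2$ of $\nabla g$. Summation by parts shows that both have inner product $\frac12=\|\nabla g\|^2$ with $\nabla g$. Their squared norms are therefore at most $\frac12+C/r^2$. Finally $(\nabla g^e)_e=\frac12$, so $\||\nabla g^e|-\mathbf 1_e\|=\|\nabla g^e\|$. ∎

### A.3. The periodic example

In one $L\times L$ cell choose a horizontal edge $e$ nearest the center. Let $v$ be the potential of a unit current across $e$ in the cell alone. Its oscillation is the effective resistance across $e$, which is at most $\frac34$ because $e$ lies on a four-cycle. We may therefore assume $|v|\le\frac38$.

Extend $e$ and $v$ to the image by reflection across the cell sides. This defines $F$, and $\nabla v=0$ between cells. Apply (5) with the flows $\nabla v$ of the individual cells. The vector $z=\beta|\nabla v|$ is feasible by Lemma 6, and it makes the first two terms of (5) vanish. Hence $\hat x=\beta|\nabla v|$. By Lemma 6 again,
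$$|u|\le\tfrac18\ \text{ and }\ |\nabla u|\le\hat x\quad\Longrightarrow\quad u\in\mathcal P. \tag{7}$$

The current minimizes energy among unit flows in its cell, so Lemma 7 gives $\|\nabla v\|^2\le\frac12+C/L^2$ there. Extended by zero, it has inner product $\frac12$ with $\nabla g$. Thus $\|\nabla v-\nabla g\|^2\le C/L^2$ on the cell.

The horizontal and vertical differences of $L^2(v-g)$ are therefore discrete harmonic in the interior, with bounded mean square. Rescale the cell to the unit square and let $L\to\infty$. By the interior estimate, every subsequence has a further subsequence along which these differences converge locally uniformly to harmonic functions. By (6), the differences of $L^2v$ then converge to harmonic functions on the punctured square that are unbounded near the center. Such functions vanish only on a null set.

Consequently, for some $c_\varepsilon>0$ and all large $L$, all but $\varepsilon N$ pixels have $\hat x\ge2c_\varepsilon/L^2$ on every incident edge. Let $u=a$ on these pixels and $u=0$ elsewhere. Then $u\in\mathcal P$ by (7), and (2) gives
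$$\|m-a\|^2\le\|u-a\|^2\le\varepsilon N\delta^2 .$$
Each pixel with $m_ia_i\le0$ contributes at least $\delta^2$ to the left side. ∎

## B. The Projection of Random Defects

For $e\in F$, let $r_e$ be the minimum of $p^{-1/2}$, the distance to the other defects, and the distance to the image border. The objects of Lemma 7 with $r=r_e$ have disjoint supports. Define $\Theta$ as in (5), and put
$$\phi=\beta\sum_{e\in F}g^e,\qquad \zeta_e=\langle|\theta^e|,\hat x\rangle-\hat x_e\ge0,\qquad \Delta=\sum_{e\in F}(1+r_e)^{-2}.$$
Since $|\phi|\le\frac14$, the vector $|\nabla\phi|$ is feasible. Lemma 7 gives $J(\hat x)\le J(|\nabla\phi|)\le\beta^2|F|/2+C\Delta$. Together with (5), this yields
$$\|\hat x-\Theta\|^2+\sum_e\zeta_e\le C\Delta,\qquad J(|\nabla\phi|)-J(\hat x)\le C\Delta. \tag{8}$$

A given defect has another within distance $t$ with probability at most $Cpt^2$. Summing over dyadic $t$ bounds $\mathbb E\Delta$ by $CNp^2\ell$, plus $Cpn\le CNp^2$ from the border. Also $\|\Theta\|_1+\|\nabla\phi\|_1+\|\phi\|^2\le C|F|\ell$. By (8) and Cauchy–Schwarz,
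$$\mathbb E\Delta\le CNp^2\ell,\qquad \mathbb E\big[\|\hat x\|_1+\|\nabla\phi\|_1+\|\phi\|^2\big]\le CNp\ell. \tag{9}$$

Approximate knowledge of $\hat x$ is not enough, because $\lambda$ may be arbitrarily large. We need pixel marginals that are exactly compatible with it.

**Lemma 9.** *There is a family of disjoint squares, determined by $F$, each of side at least $c(p\ell)^{-1/2}$ and of expected total area at least $cN/\ell$, with the following property. If $u$ vanishes outside their interiors and $|\nabla u|\le p\ell$, then $u\in\mathcal P$.*

*Proof.* We choose absolute constants in this order: $\eta$ small, $K$ large, $\kappa$ small. Let $R=\lfloor\kappa(p\ell)^{-1/2}\rfloor$. For a defect $e$, let $B$ be the box of radius $KR$ around it, and set
$$D^2=\|\hat x-\Theta\|_B^2+\zeta_e .$$
Call $e$ *good* if $r_e\ge10KR$ and $D\le1/(KR)$.

The expected number of defects failing the first condition is $o(pN)$. The others have disjoint boxes, so by (8) and (9) at most $CK^2\kappa^2pN$ of them fail the second in expectation. The expected number of good defects is therefore at least $pN$.

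Fix a good defect, and note that $\Theta=\beta|\nabla g|$ on $B$. Let $\mu$ be a distribution with edge marginals $\hat x$. We repeatedly use the following consequence of the uniqueness of $\hat x$.

> (M) A modification of $\mu$ that preserves the marginals on $F$ and increases no other edge marginal preserves all edge marginals.

*Step 1: an approximate potential.* Put $\tau=(s_{e^+}-s_{e^-})/2$ and $\Psi_i=\mathbb E_\mu[\tau s_i]/2$. Then $|\nabla\Psi|\le\hat x$ and $\langle\theta^e,\nabla\Psi\rangle=\hat x_e$. On every edge,
$$(\nabla\Psi-\beta\theta^e)^2\le(\hat x-\beta|\theta^e|)^2+2\beta\big(|\theta^e|\hat x-\theta^e\nabla\Psi\big).$$
The last bracket is nonnegative and sums to $\zeta_e$. Hence
$$\|\nabla\Psi-\beta\nabla g\|_B^2\le2D^2. \tag{10}$$

*Step 2: two cycles.* Write $\hat x(\Gamma)$ for the sum of $\hat x$ along a cycle $\Gamma$. It bounds the probability that $s$ is nonconstant on $\Gamma$.

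Consider the square cycles centered at $e^+$ with half-side between $KR/2$ and $KR-1$. Their total weight is at most $C+CKRD\le C$, so one of them, $\Gamma$, has
$$\hat x(\Gamma)\le C/(KR).$$
Similarly, average over squares centered at a pixel nearest $(2R,R)$, with half-side between $\eta R$ and $2\eta R$. One of them, $Q$, has
$$\hat x(\partial Q)\le C(\eta+1/K)/R .$$
Neither partial derivative of $z_1/|z|^2$ vanishes at $(2,1)$. By (6), there is an absolute $c_0>0$ such that, on $Q$,
$$g\ge c/R,\qquad c_0/R^2\le\beta|\nabla g|\le C/R^2. \tag{11}$$

At least $\eta R$ disjoint straight segments, each of length at most $KR$, join the right side of $Q$ to $\Gamma$. By (10) and Cauchy–Schwarz, along one of them $|\nabla\Psi-\beta\nabla g|$ sums to at most $C/(R\sqrt{\eta K})$. Let its endpoints be $i\in\partial Q$ and $k\in\Gamma$. Since $|g(k)|\le C/(KR)$,
$$P(\tau s_i=1,\ \tau s_k=-1)\ge\Psi_i-\Psi_k\ge c/R .$$

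Call a labeling *enclosing* if $\tau\ne0$, it equals $s_{e^+}$ on $\partial Q$, and it equals $s_{e^-}$ on $\Gamma$. Call it *exceptional* if it is nonconstant on $\Gamma$. Our choice of constants gives
$$P(\text{enclosing})\ge c/R-\hat x(\Gamma)-\hat x(\partial Q)\ge\hat x(\Gamma)\ge P(\text{exceptional}).$$

*Step 3: uncrossing.* Make every enclosing labeling constant on $Q$. This only removes boundaries, so (M) applies. Now couple all the exceptional mass with an equal amount of enclosing mass. For a coupled pair $(s,s')$, with $s$ exceptional, let
$$X=\{i:s_i=s_{e^+}\},\qquad S=\{i\text{ inside }\Gamma:s'_i=s'_{e^+}\}.$$
Modify the two labelings inside $\Gamma$ so that these sets become $X\cup S$ and $X\cap S$.

On every edge, the cut indicators of the union and the intersection sum to at most those of $X$ and $S$. Equality holds on $e$, since $e^+\in X\cap S$ and $e^-\notin S$. By (M), the edge marginals remain $\hat x$. Because $Q\subseteq S$, all exceptional labelings are now constant on $Q$.

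These changes leave the law of the labels on and outside $\Gamma$ unchanged. We perform them for every good defect, and then symmetrize $\mu$ by a random global sign flip.

*Step 4: an exact potential.* Toss an independent fair coin. Let $\mathcal A$ be the event that $s$ has a constant value $s_\Gamma$ on $\Gamma$, and either $\tau=0$ or the coin shows heads. On and inside $\Gamma$ define
$$G_i=\tfrac12\mathbb E[\mathbf 1_{\mathcal A}\,\tau\,(s_i-s_\Gamma)].$$
Since $\hat x_e\le\beta/2+D\le0.52$, we have $P(\mathcal A)\ge0.7$ and $|G|\le0.26$. Moreover $G=0$ on $\Gamma$, and
$$|\nabla G|_f\le P(\mathcal A,\ \tau\ne0,\ f\text{ is cut}), \tag{12}$$
with equality for $f=e$.

Let $G'$ and $u$ vanish on $\Gamma$ and satisfy $|G'|+|u|\le0.35$. On the event $\mathcal A$, redraw the labels inside $\Gamma$ by Lemma 6 applied to $(G',u)/P(\mathcal A)$, conditioned on the existing value $s_\Gamma$. This value is a fair sign both under Lemma 6 and under $\mu$ given $\mathcal A$. After the redraw, $\mathcal A$ therefore contributes $\max(|\nabla G'|,|\nabla u|)$ to the edge marginals inside $\Gamma$. The pixel marginals there become $u$, because the complement of $\mathcal A$ is sign-symmetric.

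Take $G'=G$ and $u=0$. By (12) and (M), $P(\mathcal A,\ f\text{ is cut})=|\nabla G|_f$, and labelings with $\tau=0$ contribute nothing to this probability. Exceptional labelings cut no edge of $Q$, and the coin retains half of the other labelings with $\tau\ne0$. Thus
$$\hat x=2|\nabla G|\quad\text{on }Q .$$

Next take $G'=G+t\mathbf 1_i$ and $u=0$, with $i$ interior to $Q$ and $t$ small. Optimality of $\hat x$ says that
$$\sum_{k\sim i}\big(|G_i+t-G_k|+|G_i-G_k|\big)^2$$
is minimized at $t=0$. Its derivative there is $4\sum_{k\sim i}(G_i-G_k)$, so $G$ is harmonic inside $Q$.

*Step 5: a pointwise bound.* Let $Q_e$ be the square concentric with $Q$ of half-side $\lfloor\eta R/2\rfloor$. Let $h$ be the horizontal or the vertical difference of $2G$. It is harmonic inside $Q$, with $\||h|-\beta|\nabla g|\|_Q\le D$ and $\|h\|_Q\le C/R$.

Suppose $|h|<c_0/(4R^2)$ on some edge of $Q_e$. The interior estimate then gives $|h|<c_0/(2R^2)$ on at least $c_\eta R^2$ edges of $Q$, where $c_\eta>0$ depends only on $\eta$. By (11), $D^2\ge c_\eta c_0^2/(4R^2)$, which is false for large $K$. Therefore
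$$|\nabla G|\ge c_0/(8R^2)\ge p\ell\quad\text{on }Q_e .$$

The squares $Q_e$ have the required sides and expected total area. Given $u$ as in the statement, apply the redraw at each good defect, with $G'=G$ and the restriction of $u$ to $Q_e$. The size condition holds because $|u|\le p\ell R$ is small. Each redraw preserves all edge marginals and the law on the other boxes. The final distribution has marginals $(u,\hat x)$. ∎

## C. Proofs of Propositions 2 and 3

We first record some properties of linear smoothing.

**Lemma 10.** *Let $0<\lambda\le n$, $\Lambda=1+\lambda$, and $H=(I+\lambda\nabla^\top\nabla)^{-1}$. Then $H$ is stochastic, and:*

1. *each row of $H$ has squared norm at most $C/\Lambda$;*
2. *each row of $H$ has at least $c\Lambda$ entries of size at least $c/\Lambda$;*
3. *each row $w$ of $\lambda\nabla H$ sums to zero, with $\|w\|_1\le C\sqrt\Lambda$ and $\|w\|^2\le C\log(1+\Lambda)$.*

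*Proof.* Row $i$ of $H$ is the law of the continuous-time random walk from $i$, with unit rate on each edge, at an independent exponential time of mean $\lambda$. Its coordinates are independent reflecting walks on a path. At time $t$, the usual one-dimensional estimates give three bounds:

- the law has Euclidean norm at most $C/\sqrt{1+t}+C/n$;
- the mean squared displacement is at most $4t$;
- laws from adjacent starting points are within $C/\sqrt{1+t}$ in $L_1$.

Averaging over $t$ proves item 1 and the bound on $\|w\|_1$. By Chebyshev's inequality, half the mass of a row lies on $C\Lambda$ pixels. Entries of size at least $c/\Lambda$ thus carry mass at least $\frac14$. Item 2 follows from item 1 and Cauchy–Schwarz.

The Laplacian has an orthonormal cosine basis indexed by $k\in\{0,\dots,n-1\}^2$. Its eigenvalues satisfy $\mu_k\ge4|k|^2/n^2$, and the $k$th eigenvector changes by at most $2\sqrt{\mu_k}/n$ across an edge. Hence
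$$\|w\|^2\le\frac4{n^2}\sum_k\frac{\lambda^2\mu_k}{(1+\lambda\mu_k)^2}\le\frac{4\lambda}{n^2}\sum_k\frac1{1+\lambda\mu_k}\le C\log(1+\Lambda).\qquad∎$$

Below we write $j=\lambda\nabla Ha$, so that $a=Ha+\nabla^\top j$. The vector $j$ is independent of $F$. For $\lambda\le1/p$, Lemma 10 gives
$$\mathbb E\big((Ha)_i-\gamma\big)^2\le C\gamma/\Lambda,\qquad \mathbb Ej_f^2\le C\gamma\ell. \tag{13}$$

### C.1. Proof of Proposition 3

Let $u=\min(\gamma,\frac12-|\phi|)$. Then $|\nabla u|\le|\nabla\phi|$, so $(u,|\nabla\phi|)\in\mathcal M$ by Lemma 6. We have $u=\gamma$ if $\gamma\le\frac14$, and $|u-\gamma|\le|\phi|$ always. Independence and (9) give
$$\mathbb E\|u-a\|^2\le\mathbb E\|\gamma-a\|^2+CNp\ell\sqrt\gamma .$$
By (2) and (8),
$$\mathbb E\big[\|m-\gamma\|^2+\lambda\|x-\hat x\|^2\big]\le2\mathbb E\langle a-\gamma,m-\gamma\rangle+C\lambda\mathbb E\Delta+CNp\ell\sqrt\gamma .$$
Substitute $a-\gamma=(Ha-\gamma)+\nabla^\top j$. Use (4), together with
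$$2\langle Ha-\gamma,m-\gamma\rangle\le2\|Ha-\gamma\|^2+\tfrac12\|m-\gamma\|^2 .$$
With (9) and (13), this yields
$$\frac{\mathbb E\|m-\gamma\|^2}N\le C\Big(\frac{\gamma\ell}\lambda+p\,\ell^{3/2}\sqrt\gamma+\lambda p^2\ell\Big).$$
At $\lambda=\sqrt\gamma/p$ the right side is at most $Cp\ell^{3/2}\sqrt\gamma$. Every pixel with $m_i\le0$ contributes at least $\gamma^2$ to $\|m-\gamma\|^2$. ∎

### C.2. Proof of Proposition 2(a)

Set $u=\frac12p\ell\,\mathrm{sign}(a-m)$ on the interiors of the squares of Lemma 9, and $u=0$ elsewhere. By (3),
$$\langle a-m,u\rangle\le\langle a-m,m\rangle\le\|a\|^2/4=N\delta^2/4 .$$
Thus at most $N\delta/(2p\ell)$ interior pixels have both $a_i=-\delta$ and $m_i\ge0$. The squares are independent of $a$, so the expected number of interior pixels with $a_i=-\delta$ is at least $cN/\ell$. The claim follows when $\delta/p$ is below a small constant. ∎

### C.3. Proof of Proposition 2(b)

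Define
$$\alpha=\ell^{-6},\quad d=\lceil\ell^2p^{-1/3}\rceil,\quad q=d^{-2},\quad \sigma=\alpha/d,\quad \delta=\sigma\ell^{-5},\quad \lambda_0=\sigma/p .$$
The confidence is $\alpha$ with probability $q$, in which case we call the pixel a *seed*. Otherwise it is $\delta$. Then
$$p^{2/3}\ell^{-16}\le2\sigma^2\le\gamma\le3\sigma^2,\qquad d^2\asymp\lambda_0\ell^{12}.$$

Consider any smoothing parameter at most $\lambda_0\ell^2$. Split $a$ into its seed and non-seed parts and center each of them. Applying the two bounds in item 3 of Lemma 10 to these parts gives
$$\mathbb E|j_f|\le C\big(q\alpha\sqrt\Lambda+\delta\sqrt\ell\big)\le C\sigma\ell^{-9/2}. \tag{14}$$

**Large weights: $\lambda\ge\lambda_0\ell^2$.** Form $H$ and $j$ with smoothing parameter $\lambda_0\ell^2$. For every $u\in\mathcal P$, (3) and (4) give
$$\langle a-m,u\rangle+\tfrac12\|m\|^2\le W:=\tfrac12\|Ha\|^2+\langle|j|,\hat x\rangle+\frac{\|j\|^2}{2\lambda}. \tag{15}$$
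By (9), (13) and (14),
$$\frac{\mathbb EW}N\le C\Big(\sigma^4+\sigma p\,\ell^{-7/2}+\frac{\sigma^2\ell}{\lambda_0\ell^2}\Big)\le\frac{C\sigma p}\ell .$$
Taking $u=0$ shows that $\mathbb E\|m\|^2\le CN\sigma p/\ell$.

Pack the squares of Lemma 9 with disjoint $d\times d$ blocks. Since $d$ is much smaller than their sides, the expected number of blocks is at least $cNq/\ell$. Mark a block if it contains exactly one seed, this seed has $a_i=-\alpha$, and it is at distance at least $d/4$ from the block's outer layer. Each block is marked with probability at least $c$.

On marked blocks let $u$ be $-p\ell$ times the distance to the outer layer. Let $u=0$ elsewhere. Then $u\in\mathcal P$. Given the marking, the non-seed values have mean $2\delta^2$. A marked block therefore contributes at least
$$p\ell d\,(\alpha/4-\delta^2d^2)\ge c\,\alpha p\ell d$$
to $\langle a,u\rangle$ in expectation. Hence $\mathbb E\langle a,u\rangle\ge cN\sigma p$, and (15) gives $\mathbb E\langle m,u\rangle\ge cN\sigma p$.

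As $-p\ell d\le u\le0$, only pixels with $m_i<0$ contribute positively to $\langle m,u\rangle$. Cauchy–Schwarz yields
$$(cN\sigma p)^2\le(p\ell d)^2\cdot\frac{CN\sigma p}\ell\cdot N\,\mathrm{err}(\lambda).$$
Thus $\mathrm{err}(\lambda)\ge c\lambda_0/(\ell d^2)\ge c\ell^{-13}$.

**Smaller weights: $\lambda<\lambda_0\ell^2$.** Form $H$ and $j$ with $\lambda$ itself, and let $u=Ha$. We first show that $m$ is close to $u$.

Put $\nu=4\alpha$, so that $|u/\nu|\le\frac14$. Mix the point of Lemma 6 for $(\phi,u/\nu)$, with weight $\nu$, and the point $(0,\hat x)$, with weight $1-\nu$. This gives $(u,z)\in\mathcal M$ with
$$z_0\le z\le z_0+|\nabla u|,\qquad z_0=(1-\nu)\hat x+\nu|\nabla\phi| .$$
Since $b\ge0$, convexity and (8) imply
$$J(z)-J(\hat x)\le C\alpha\Delta+2\langle z_0,|\nabla u|\rangle+\|\nabla u\|^2 .$$
We also have the identity
$$\|m-a\|^2-\|u-a\|^2=\|m-u\|^2-2\langle j,\nabla m\rangle+2\|j\|^2/\lambda .$$
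Insert both into (2) and apply (4). The terms $\|j\|^2/\lambda$ cancel, leaving
$$\|m-u\|^2\le2\langle|j|,\hat x+z_0\rangle+C\alpha\lambda\Delta .$$
By (9) and (14),
$$\mathbb E\|m-u\|^2\le CN\sigma p\,\ell^{-3}. \tag{16}$$

Now condition on the confidences $t_k$ and write $u_i=M+Z$. Here $M=2\sum_kH_{ik}t_k^2\ge0$ has unconditional mean $\gamma$. The term $Z$ is a sum of independent centered two-point variables, with conditional variance
$$V\ge\tfrac12\sum_kH_{ik}^2t_k^2 .$$
Each summand has kurtosis at most $3$, so $\mathbb EZ^4\le3V^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{V/3}$. The Paley–Zygmund inequality for the negative part of $Z$ then gives $P(Z\le-\sqrt V/8)\ge1/48$.

If $Z\le-h/8$, $M\le h/32$ and $|m_i-u_i|<h/16$, then $m_i<0$. Markov's inequality and (16) show that, for every $h>0$,
$$\mathrm{err}(\lambda)\ge\frac1{48}\min_iP(V\ge h^2)-\frac{32\gamma}h-\frac{C\sigma p\,\ell^{-3}}{h^2}. \tag{17}$$

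*Suppose $\Lambda\le\lambda_0\ell^{-8}$.* Take $h=c\delta/\sqrt\Lambda$. By item 2 of Lemma 10, $V\ge h^2$ always. The two subtracted terms in (17) are at most $C\alpha\ell^5\sqrt\Lambda/d$ and $C\ell^7\Lambda/\lambda_0$. Both are $O(1/\ell)$, so $\mathrm{err}(\lambda)\ge c$.

*Suppose $\Lambda>\lambda_0\ell^{-8}$.* Take $h=c\alpha/\Lambda$. One seed among the $c\Lambda$ pixels of item 2 ensures $V\ge h^2$. Since $q\Lambda\le C\ell^{-10}$, this has probability at least $cq\Lambda$. The subtracted terms in (17) are at most $C\alpha q\Lambda$ and $Cq\Lambda/\ell$. Hence
$$\mathrm{err}(\lambda)\ge cq\Lambda\ge c\ell^{-20}.$$

These cases cover every $\lambda>0$. ∎
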